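# Sharp Domination Inequalities for Relaxed Wasserstein Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Hong, Lin and Yang proved that the Relaxed Wasserstein (RW) divergence of a convex generator with Lipschitz gradient is dominated by Total Variation (TV) and by the squared Wasserstein-$L^2$ distance. We remove the Lipschitz assumption on the gradient and find the optimal exponents in both inequalities. If the Bregman cost is at most of order $|x-y|^s$, with $1\le s\le 2$, and one of the two distributions has a density bounded below, then RW is at most of order $\mathrm{TV}^{1+s/d}$. For $d\ge3$ our bound is optimal up to a factor independent of the dimension. With no assumption on densities it reduces to the earlier TV bound, with a better constant.

The main tool is a transport-entropy inequality between an arbitrary convex generator and an arbitrary log-concave distribution. Its constant is optimal and dimension-free. It covers the Kullback-Leibler (KL) generator, and it yields a concentration inequality whose exponent is linear in the deviation.

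## 1 Introduction

**RW divergence.** Wasserstein GANs [1] fit a generative model by minimizing an optimal transport cost. Guo, Hong, Lin and Yang [14] proposed to take as ground cost the Bregman divergence $D_\phi$ of a convex function $\phi$. The resulting RW divergence $W_{D_\phi}$ is also studied in [7, 15]. The basic result of [14] is its Theorem 3.1: if $\nabla\phi$ is $L$-Lipschitz on a domain of diameter $D$, then

$$W_{D_\phi}(\mathbb P,\mathbb Q)\le 2LD^2\|\mathbb P-\mathbb Q\|_{TV},\qquad W_{D_\phi}(\mathbb P,\mathbb Q)\le \frac L2\,W_{L^2}(\mathbb P,\mathbb Q)^2. \tag{1}$$

The moment and concentration estimates of [14] are deduced from (1). However, the KL generator used in the experiments of that paper has no Lipschitz gradient. Moreover, the TV bound is of first order in $\mathbb P-\mathbb Q$, although a Bregman divergence is a second-order quantity.

**Transport inequalities.** Talagrand [25] bounded $W_{L^2}^2$ by the relative entropy with respect to a Gaussian; see also [22]. For $\mathbb Q=e^{-V}dx$, Bobkov and Ledoux [5] obtained the dual form of $W_{D_V}(\mathbb P,\mathbb Q)\le\mathrm{KL}(\mathbb P\|\mathbb Q)$, and Cordero-Erausquin [11] added a remainder term. This is the closest earlier inequality known to us. Its generator is the potential of $\mathbb Q$, so $D_V$ vanishes when $\mathbb Q$ is uniform and is quadratic when $\mathbb Q$ is Gaussian. For the quadratic cost and densities bounded above and below, the TV exponent $1+2/d$ follows from Peyre's comparison with the $\dot H^{-1}$ norm [23] and Sobolev embedding.

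**Nonsmooth potentials.** Convex functions with no Hessian bound are central to the stability theory of optimal transport. Delalande and Mérigot [13] used the Brascamp–Lieb inequality to prove a variance inequality for Brenier potentials on a compact convex set. It is a variance counterpart of our entropy inequalities, and has been extended in [18, 21]. Sharp stability of potentials under $W_{L^2}$ perturbations of the target is proved in [17, 24]. Integrated estimates for the singularities of a convex function appear in [6, 8]. They already give the exponent $4/3$ in the case $s=1$ of our Wasserstein bound.

**Our work.** We address three questions.

- What are the optimal powers of TV and $W_{L^2}$ in (1)?
- What replaces (1) when $\nabla\phi$ is not Lipschitz?
- How do the constants depend on the dimension?

We first prove that, for every convex $\phi$ and every log-concave $\mathbb Q$,

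$$W_{D_\phi}(\mathbb P,\mathbb Q)\le K_\phi\,\mathrm{KL}(\mathbb P\|\mathbb Q),$$

where $K_\phi$ involves no derivative of $\phi$ and is at most twice its oscillation (Theorem 3.2). From this we deduce our improvement of (1) (Theorem 3.3). Suppose that $d\ge3$, that $D_\phi(x,y)\le H|x-y|^s$, and that $(\mathbb P+\mathbb Q)/2$ dominates $a\ge0$ times the uniform distribution. Then, with $\tau=\|\mathbb P-\mathbb Q\|_{TV}$,

$$W_{D_\phi}(\mathbb P,\mathbb Q)\le HD^s\,\tau\,\min\{1,\ 110\,(\tau/a)^{s/d}\}.$$

The same theorem gives a bound of order $W_{L^2}^{4/(4-s)}$ when one distribution has a bounded density.

For a $\Lambda$-Lipschitz generator on a possibly unbounded domain, we then replace $K_\phi$ by $4\sigma\Lambda$, where $\sigma^2$ is the Poincaré constant of $\mathbb Q$ (Theorem 3.5). Theorem 3.6 gives the corresponding lower bounds.

**Open question.** Our lower bounds hold over classes of generators. We do not determine the optimal TV modulus of each individual $\phi$, which could guide the choice of generator raised in [14]. Our superlinear TV bound does not treat the cases $d=1$ and $d=s=2$.

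**Organization of the paper.** Section 2 fixes notation and recalls the tools. Section 3 proves the domination inequalities and their optimality. Section 4 applies them to the KL generator and to empirical distributions, and Section 5 summarizes.

## 2 Background

### 2.1 Notations

The set $\mathcal X\subset\mathbb R^d$ is convex, has nonempty interior, and is either open or compact. Its diameter for the Euclidean norm $|\cdot|$ is $D$, and $\mathcal P(\mathcal X)$ is the set of probability distributions on it. We write $\mathbb U_B$ for the uniform distribution on $B$ and $\Pi(\mathbb P,\mathbb Q)$ for the set of couplings. We set $\|\mathbb P-\mathbb Q\|_{TV}=\sup_A|\mathbb P(A)-\mathbb Q(A)|$.

The relative entropy satisfies, for bounded $f$,

$$\int f\,d\mathbb P\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\int e^f d\mathbb Q, \tag{2}$$

with equality when $d\mathbb P\propto e^fd\mathbb Q$.

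A finite measure is *log-concave* if it has a Lebesgue density $e^{-V}$ with $V:\mathbb R^d\to(-\infty,\infty]$ convex. It is *$\kappa$-strongly log-concave* if $V-\kappa|x|^2/2$ is convex, where $\kappa>0$. We denote by $\sigma(\mathbb Q)$ the least $\sigma$ for which the Poincaré inequality $\mathrm{Var}_{\mathbb Q}(u)\le\sigma^2\int|\nabla u|^2d\mathbb Q$ holds. It is finite for log-concave $\mathbb Q$, and $\int e^{\lambda|x|}d\mathbb Q<\infty$ for $\lambda<2/\sigma(\mathbb Q)$ [2, Chapter 4].

### 2.2 Bregman Divergence

A *generator* is a convex function $\phi$ that is continuously differentiable on $\mathcal X$, up to the boundary if $\mathcal X$ is compact. Strict convexity is not needed. Its Bregman divergence is

$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle.$$

**Definition 2.1.** *The convexity gap of $\phi$ on $\mathcal X$ is*

$$K_\phi(\mathcal X)=\sup_{x,y\in\mathcal X}\Big[\phi(x)+\phi(y)-2\int_0^1\phi(tx+(1-t)y)\,dt\Big].$$

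For a generator $\chi$ on an interval, two integrations by parts give

$$\chi(t_0)+\chi(t_1)-\frac2{t_1-t_0}\int_{t_0}^{t_1}\chi\,dt=\int_{t_0}^{t_1}\frac{(t-t_0)(t_1-t)}{t_1-t_0}\,d\chi'(t). \tag{3}$$

The right side is at most $\frac14(t_1-t_0)(\chi'(t_1)-\chi'(t_0))=\frac14[D_\chi(t_0,t_1)+D_\chi(t_1,t_0)]$. Hence

$$K_\phi(\mathcal X)\le\tfrac12\sup_{\mathcal X\times\mathcal X}D_\phi. \tag{4}$$

We measure the regularity of $\phi$ by the condition

$$D_\phi(x,y)\le H|x-y|^s\quad\text{for all }x,y\in\mathcal X, \tag{5}$$

where $H>0$ and $s\in[1,2]$. It holds in the following cases:

- $\nabla\phi$ is $L$-Lipschitz, with $s=2$ and $H=L/2$;
- $\nabla\phi$ is $\alpha$-Hölder, with $s=1+\alpha$;
- $\phi$ is $\Lambda$-Lipschitz, with $s=1$ and $H=2\Lambda$. This includes every generator on a compact set.

### 2.3 Localization

We use the localization lemma of Lovász and Simonovits [19]; see also [16].

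**Lemma 2.2.** (*Localization*) *Let $u,v$ be lower semicontinuous, integrable functions on $\mathbb R^d$ with positive integrals. Then there are $x_0,x_1\in\mathbb R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that, with $x_t=(1-t)x_0+tx_1$,*

$$\int_0^1u(x_t)\ell(t)^{d-1}dt>0,\qquad\int_0^1v(x_t)\ell(t)^{d-1}dt>0.$$

## 3 Domination of RW Divergence

**Definition 3.1** ([14]). *The RW divergence between $\mathbb P,\mathbb Q\in\mathcal P(\mathcal X)$ is*

$$W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int D_\phi(x,y)\,d\pi(x,y).$$

For $\phi=|x|^2$ this is $W_{L^2}^2$. We say that $\mathbb Q$ satisfies $\mathbf T_\phi(C)$ if $W_{D_\phi}(\mathbb P,\mathbb Q)\le C\,\mathrm{KL}(\mathbb P\|\mathbb Q)$ for all $\mathbb P\in\mathcal P(\mathcal X)$.

**Remark 1.** Call a pair $(f,g)$ of bounded continuous functions *admissible* if $f(x)-g(y)\le D_\phi(x,y)$ for all $x,y$. In particular $f\le g$. Kantorovich duality [26, Theorem 5.10] states that $W_{D_\phi}(\mathbb P,\mathbb Q)$ is the supremum of $\int f\,d\mathbb P-\int g\,d\mathbb Q$ over admissible pairs. As in [4], it follows from (2) that, for $C>0$, $\mathbf T_\phi(C)$ is equivalent to

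$$C\log\int e^{f/C}d\mathbb Q\le\int g\,d\mathbb Q\quad\text{for every admissible }(f,g). \tag{6}$$

We begin in dimension one, where

$$D_\phi(x,y)=\int\big[(x-t)_+1_{\{y\le t\}}+(t-x)_+1_{\{y>t\}}\big]\,d\phi'(t).$$

Let $G$ and $F$ be the distribution functions of $\mathbb P$ and $\mathbb Q$. Every coupling $(X,Y)$ satisfies

$$\mathrm{Prob}(X>z,Y\le t)\ge(F(t)-G(z))_+,\qquad \mathrm{Prob}(X\le z,Y>t)\ge(G(z)-F(t))_+,$$

with equality for the monotone coupling. Thus the monotone coupling is optimal, and

$$W_{D_\phi}(\mathbb P,\mathbb Q)=\int w\,d\phi',\qquad w(t)=\int_t^\infty(F(t)-G(z))_+dz+\int_{-\infty}^t(G(z)-F(t))_+dz. \tag{7}$$

The next lemma bounds each $w(t)$ separately.

**Lemma 3.1.** (*Cost of a single kink*) *Let $\mathbb Q$ be a log-concave distribution on $[t_0,t_1]$ whose density $q$ is positive in the interior. Put $\Theta=F(1-F)/q$. Then for every $\mathbb P$ and every $t\in(t_0,t_1)$,*

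$$w(t)\le\Theta(t)\,\mathrm{KL}(\mathbb P\|\mathbb Q),\qquad\Theta(t)\le\frac{(t-t_0)(t_1-t)}{t_1-t_0}.$$

*If $\mathbb Q$ is $\kappa$-strongly log-concave, then also $\Theta(t)\le\sqrt{\pi/(8\kappa)}$.*

*Proof.* We may assume $\mathbb P\ll\mathbb Q$. Since $G$ is monotone, at most one of the two integrals defining $w(t)$ is nonzero. By reflection we may assume that the second vanishes. Put $u=1-F(t)$. For some $b\ge0$,

$$w(t)=\int_t^{t+b}(F(t)-G(z))\,dz=\int\psi\,d\mathbb P-ub,\qquad\psi(x)=\min\{(x-t)_+,b\}.$$

Let $\lambda=1/\Theta(t)$. The function $1-F$ is log-concave by Prékopa's theorem, so

$$1-F(t+z)\le ue^{-zq(t)/u}=ue^{-\lambda(1-u)z}.$$

Consequently

$$\int e^{\lambda\psi}d\mathbb Q=1+\int_0^b\lambda e^{\lambda z}(1-F(t+z))\,dz\le1+\int_0^b\lambda ue^{\lambda uz}dz=e^{\lambda ub}.$$

Now (2) gives $\lambda w(t)\le\mathrm{KL}(\mathbb P\|\mathbb Q)$.

To bound $\Theta$, write $1/\Theta=q/F+q/(1-F)$. Let $c$ be a supergradient of $\log q$ at $t$, so that $q(z)\le q(t)e^{c(z-t)}$. With $l_0=t-t_0$ and $l_1=t_1-t$,

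$$\frac1{\Theta(t)}\ge\frac c{1-e^{-cl_0}}+\frac c{e^{cl_1}-1}=\frac c2\coth\frac{cl_0}2+\frac c2\coth\frac{cl_1}2\ge\frac1{l_0}+\frac1{l_1}.$$

The expressions at $c=0$ are understood as limits.

In the strongly log-concave case, rescale so that $\kappa=1$. Then $q(z)\le q(t)e^{c(z-t)-(z-t)^2/2}$. With $\mathcal N$ the standard normal distribution function, this gives

$$\Theta(t)\le\sqrt{2\pi}\,e^{c^2/2}\mathcal N(c)\mathcal N(-c).$$

The square $[-|c|,|c|]^2$ contains the disc of radius $|c|$. Comparing their Gaussian measures gives $1-4\mathcal N(c)\mathcal N(-c)\ge1-e^{-c^2/2}$. Hence $\Theta(t)\le\sqrt{2\pi}/4$. $\square$

The restriction of $D_\phi$ to a line is the Bregman divergence of the restriction of $\phi$. This allows us to localize (6).

**Theorem 3.2.** (*Domination by relative entropy*) *Let $\phi$ be any generator and let $\mathbb Q\in\mathcal P(\mathcal X)$ be log-concave. For every $\mathbb P\in\mathcal P(\mathcal X)$:*

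1. $W_{D_\phi}(\mathbb P,\mathbb Q)\le K_\phi(\mathcal X)\,\mathrm{KL}(\mathbb P\|\mathbb Q)$;
2. $W_{D_\phi}(\mathbb P,\mathbb Q)\le\Lambda\sqrt{\pi/(2\kappa)}\,\mathrm{KL}(\mathbb P\|\mathbb Q)$, *if $\phi$ is $\Lambda$-Lipschitz and $\mathbb Q$ is $\kappa$-strongly log-concave.*

*Proof.* Let $C$ be the constant in either assertion. We may assume $0<C<\infty$. Suppose that (6) fails for an admissible pair $(f,g)$. After adding the same constant to both functions,

$$\int(e^{f/C}-1)\,d\mathbb Q>0,\qquad\int(-g)\,d\mathbb Q>0. \tag{8}$$

Let $q$ be the density of $\mathbb Q$. It is continuous on the interior $\Omega$ of $\{q>0\}$, and $\Omega\subset\mathcal X$. Choose increasing compact convex sets $A_j\subset\Omega$ whose interiors cover $\Omega$, and set

$$q_j(x)=q(x)\min\{1,\ j\,\mathrm{dist}(x,\mathbb R^d\setminus A_j)\}.$$

The second factor is log-concave, $q_j$ is continuous with compact support, and $q_j\uparrow q$ almost everywhere. For large $j$, Lemma 2.2 applies to $(e^{f/C}-1)q_j$ and $-gq_j$, extended by zero. The resulting points $x_0,x_1$ are distinct, since otherwise $f(x_0)>0>g(x_0)$.

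Normalize the weight $\ell(t)^{d-1}q_j(x_t)$ and parametrize by arc length. We obtain a log-concave distribution $\mathbb Q'$, supported on a segment in $A_j$, that satisfies (8). In case 2 it is $\kappa$-strongly log-concave.

Let $\chi$ be the restriction of $\phi$ to this segment. By (7) and Lemma 3.1, $\mathbb Q'$ satisfies $\mathbf T_\chi(\int\Theta\,d\chi')$. In case 1, $\int\Theta\,d\chi'\le C$ by (3). In case 2 the same bound holds because $d\chi'$ has mass at most $2\Lambda$. The restriction of $(f,g)$ is admissible for $\chi$, so (6) holds for $\mathbb Q'$. This contradicts (8) for $\mathbb Q'$. $\square$

We now come to the improvement of (1). Neither distribution is assumed to be log-concave.

**Theorem 3.3.** (*Domination by TV and Wasserstein-$L^2$ distance*) *Let $\mathcal X$ be compact, let $\phi$ satisfy (5), and put $M=HD^s$. Let $\mathbb P,\mathbb Q\in\mathcal P(\mathcal X)$ be arbitrary, and put $\tau=\|\mathbb P-\mathbb Q\|_{TV}$.*

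1. *We have $W_{D_\phi}(\mathbb P,\mathbb Q)\le M\tau$. If $d>s$ and $(\mathbb P+\mathbb Q)/2\ge a\,\mathbb U_{\mathcal X}$ with $a>0$, then*
$$W_{D_\phi}(\mathbb P,\mathbb Q)\le M\tau\min\{1,\ C_*(\tau/a)^{s/d}\}.$$
*The constant $C_*$ depends only on $s/d$, and $C_*\le110$ for $d\ge3$.*

2. *Let $\mathbb S\le(\mathbb P+\mathbb Q)/2$ be a log-concave measure, and let $p,q,r$ be the densities of $\mathbb P,\mathbb Q,\mathbb S$ with respect to $\mu=\mathbb P+\mathbb Q$. Then*
$$W_{D_\phi}(\mathbb P,\mathbb Q)\le M\int\min\Big\{|p-q|,\ \frac{(p-q)^2}r\Big\}\,d\mu,$$
*where the minimum is $|p-q|$ when $r=0$.*

3. *We have $W_{D_\phi}(\mathbb P,\mathbb Q)\le HW_{L^2}(\mathbb P,\mathbb Q)^s$. Suppose that $\mathbb P$ or $\mathbb Q$ has a density bounded by some nonnegative $\rho\in BV(\mathbb R^d)$. Let $J$ be the total mass of $|\nabla\rho|$ and let $\Lambda=\max_{\mathcal X}|\nabla\phi|$. Then*
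$$W_{D_\phi}(\mathbb P,\mathbb Q)\le2\,(14\Lambda J)^{\frac{2-s}{4-s}}\big(HW_{L^2}(\mathbb P,\mathbb Q)^2\big)^{\frac2{4-s}}.$$

*Proof.* Let $(f,g)$ be admissible. Replace $g$ by $\sup_x[f(x)-D_\phi(x,\cdot)]$, and then $f$ by $\inf_y[g(y)+D_\phi(\cdot,y)]$. The new pair is admissible, and its dual value is no smaller. It satisfies $f\le g$, $\sup g\le\sup f$ and $\inf f\ge\inf g$. Thus $f$ and $g$ have the same range, an interval of length

$$\omega=\sup f-\inf g\le M.$$

It suffices to bound the dual value of such pairs.

For 1., put $\Gamma=\int(g-f)\,d\mathbb U_{\mathcal X}$. Then

$$\int f\,d\mathbb P-\int g\,d\mathbb Q=\int\frac{f+g}2\,d(\mathbb P-\mathbb Q)-\int(g-f)\,d\frac{\mathbb P+\mathbb Q}2\le\omega\tau-a\Gamma. \tag{9}$$

This also holds with $a=0$, which gives the bound $M\tau$. To go further we bound $\omega$ in terms of $\Gamma$, by chaining averages as in the Morrey–Campanato argument.

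Put $\beta=s/d<1$ and fix $z\in\mathcal X$. The sets $B_j=z+2^{-j/d}(\mathcal X-z)$ are nested, and each has half the volume of the preceding one. Write $\mathbb U_j=\mathbb U_{B_j}$ and $f_j=\int f\,d\mathbb U_j$. We have

$$\int(g-f)\,d\mathbb U_j\le2^j\Gamma,\qquad\sup_{B_j\times B_j}D_\phi\le M2^{-j\beta}.$$

For $0<\varepsilon\le1$, both measures $\mathbb U_j\pm\varepsilon(\mathbb U_{j+1}-\mathbb U_j)$ are probability distributions. Their densities with respect to $\mathbb U_j$ take the values $1\pm\varepsilon$, so their relative entropies are at most $\varepsilon^2$. Theorem 3.2 on $B_j$, together with (4), gives

$$\varepsilon|f_{j+1}-f_j|\le2^j\Gamma+\tfrac12M2^{-j\beta}\varepsilon^2.$$

Fix an integer $N\ge0$. Take $\varepsilon=2^{-(N-j)(1+\beta)/2}$, divide by $\varepsilon$, and sum over $0\le j<N$. This yields

$$|f_N-f_0|\le S\big(2^N\Gamma+\tfrac12M2^{-N\beta}\big),\qquad S=\sum_{i\ge1}2^{-i(1-\beta)/2}.$$

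Averaging the admissibility inequality over $B_N$, in each variable in turn, gives

$$f(z)\le f_N+2^N\Gamma+M2^{-N\beta},\qquad g(z)\ge f_N-M2^{-N\beta}.$$

Since $f_0$ does not depend on $z$, we conclude that

$$\omega\le(2S+1)2^N\Gamma+(S+2)M2^{-N\beta}. \tag{10}$$

Set $C_*=(S+2)(4S+2)^\beta$. If $\tau=0$ or $(2S+1)\tau>a$, the claim follows from the bound $M\tau$. Otherwise let $N$ be the largest integer with $(2S+1)2^N\tau\le a$. Then $2^{-N}<(4S+2)\tau/a$, and (10) gives

$$\omega\tau-a\Gamma\le(S+2)M\tau2^{-N\beta}\le C_*M\tau(\tau/a)^\beta.$$

For $d\ge3$ we have $\beta\le2/3$ and $S<8.17$, so $C_*<110$.

For 2., add the same constant to $f$ and $g$ so that $\int(e^{2f/M}-1)\,d\mathbb S=0$. Their common range then contains zero, so $|f|,|g|\le M$. By Theorem 3.2 and (4), the normalization of $\mathbb S$ satisfies (6) with $C=M/2$. Hence $\int g\,d\mathbb S\ge0$. Since $e^z-1-z\ge z^2/4$ for $z\ge-2$,

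$$\int(g-f)\,d\mathbb S\ge\frac M2\int\Big(e^{2f/M}-1-\frac{2f}M\Big)d\mathbb S\ge\frac1{2M}\int f^2d\mathbb S.$$

The dual value is therefore at most $\int I\,d\mu$, where

$$I=f\,(p-r/2)-g\,(q-r/2)-\frac{rf^2}{4M}.$$

Where $q\ge r/2$, the inequality $g\ge f$ gives

$$I\le f(p-q)-\frac{rf^2}{4M}\le M\min\{|p-q|,(p-q)^2/r\}.$$

Where $q<r/2$, the hypothesis $p+q\ge2r$ gives $p>3r/2$ and $p-q>r$. There the minimum equals $p-q$, and $I\le M(p-r/2)+M(r/2-q)=M(p-q)$.

For 3., the first bound follows from (5) and Jensen's inequality. For the second we separate short and long displacements, as in [6].

Extend $\phi$ to $\mathbb R^d$ as the supremum of its tangent planes. The extension is convex and $\Lambda$-Lipschitz. It defines $D_\phi(x,z)\ge0$ for $x\in\mathbb R^d$ and $z\in\mathcal X$. With $Z$ standard Gaussian and $\eta>0$, put

$$E_\eta(z)=\mathbb E\,\phi(z+\eta Z)-\phi(z)\ge0.$$

For $z\in\mathcal X$ this equals $\mathbb E\,D_\phi(z+\eta Z,z)$. Let $0<|v|\le\eta$, and apply Jensen's inequality conditionally on $Z_1=\langle Z,v/|v|\rangle$. Since $D_\phi(\cdot,z)$ is nondecreasing along rays from $z$,

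$$E_\eta(z)\ge\mathrm{Prob}(Z_1\ge1)\,D_\phi(z+v,z)\ge\tfrac17D_\phi(z+v,z).$$

For $x,y\in\mathcal X$, the tangent inequality at $y$ gives $D_\phi(2y-x,x)\ge D_\phi(x,y)+2D_\phi(y,x)$. Therefore

$$D_\phi(x,y)\le7\min\{E_\eta(y),E_{2\eta}(x)\}\quad\text{whenever }|x-y|\le\eta.$$

Let $\gamma_t$ be the centered Gaussian with covariance $t\,\mathrm{Id}$. The heat equation and integration by parts give

$$\int E_\eta\,\rho\,dx=\frac12\int_0^{\eta^2}\!\!\int\rho\,\Delta(\phi*\gamma_t)\,dx\,dt\le\tfrac12\Lambda J\eta^2.$$

When $|x-y|>\eta$, (5) gives $D_\phi(x,y)\le H\eta^{s-2}|x-y|^2$. Integrating against an optimal quadratic coupling, we obtain

$$W_{D_\phi}(\mathbb P,\mathbb Q)\le H\eta^{s-2}W_{L^2}(\mathbb P,\mathbb Q)^2+14\Lambda J\eta^2.$$

The cases $\mathbb P=\mathbb Q$ and $\Lambda=0$ are trivial. Otherwise choose $\eta$ to make the two terms equal. $\square$

**Remark 2.** Taking $s=2$ and $H=L/2$ recovers both inequalities in (1), with $LD^2/2$ in place of $2LD^2$. Convexity of $\mathcal X$ costs nothing here, since the proof of (1) in [14] also uses the Lipschitz bound along segments. The density hypotheses need only hold for one distribution, so the other may be singular, as the output of a generator network often is. For a density bounded by $A$, one can take $\rho=A1_{\mathcal X}$, and then $J$ is $A$ times the perimeter of $\mathcal X$.

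The gap $K_\phi(\mathcal X)$ may be infinite on an unbounded domain. To treat all log-concave distributions, we prove a Prékopa-type theorem in which the integrand need not be log-concave. The proof combines the $L^2$ method, in the form used in [12], with conjugation by the square root of a density, a device familiar from perturbations of Poincaré inequalities [9].

**Lemma 3.4.** (*Concavity under Lipschitz perturbations*) *Let $\mathbb S$ be a log-concave distribution on $\mathbb R^d$, and put $\sigma=\sigma(\mathbb S)$. Let $m$ be a bounded positive measurable function with $\sup m\le k\inf m$. Let $\Phi(t,x)$ be convex and Lipschitz on $\mathbb R\times\mathbb R^d$. Suppose that $b$ and every $\Phi(t,\cdot)$ are $\Lambda$-Lipschitz. If $C>2(k+1)\sigma\Lambda$, then*

$$\Psi(t)=\log\int e^{(b(x)-\Phi(t,x))/C}\,m(x)\,d\mathbb S(x)$$

*is finite and concave.*

*Proof.* The exponent is $1/(2\sigma)$-Lipschitz in $x$, so the square of the integrand is at most a multiple of $e^{|x|/\sigma}$. The integrals of $e^{|x|/\sigma}$ against $\mathbb S$ and $\mathbb S*\gamma_\varepsilon$, $\varepsilon\le1$, are uniformly bounded. Moreover, $\mathbb S*\gamma_\varepsilon$ is log-concave, has Poincaré constant at most $\sigma^2+\varepsilon$, and converges to $\mathbb S$ in TV. Concavity passes to pointwise limits, so we may assume $\mathbb S=e^{-V}dx$ with $V$ smooth and convex on $\mathbb R^d$. By mollification, we may also assume that $b$ and $\Phi$ are smooth with bounded first and second derivatives.

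Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$, and let $\|\cdot\|$ denote the norm of $L^2(\mathbb S)$. For $u\in C_c^\infty(\mathbb R^d)$, the Poincaré inequality and Bochner's formula give

$$\|\nabla u\|\le\sigma\|\mathcal Lu\|,\qquad\|\nabla^2u\|\le\|\mathcal Lu\|,$$

with the Hilbert–Schmidt norm on matrices. Fix $t$, and let $\nabla$ act on $x$. An integration by parts removes the Hessian of $\Phi$:

$$\begin{aligned}\int\langle\nabla^2\Phi\,\nabla u,\nabla u\rangle\,d\mathbb S&=-\int\langle\nabla\Phi,\nabla u\rangle\mathcal Lu\,d\mathbb S-\int\langle\nabla^2u\,\nabla u,\nabla\Phi\rangle\,d\mathbb S\\&\le2\sigma\Lambda\|\mathcal Lu\|^2.\end{aligned} \tag{11}$$

The functions $\mathcal Lu$ are dense in the space $L_0^2(\mathbb S)$ of mean-zero functions. Indeed, a function $h\in L^2(\mathbb S)$ orthogonal to all of them is smooth with $\mathcal Lh=0$, by elliptic regularity. Then $\|\nabla(\zeta h)\|=\|h\nabla\zeta\|$ for every cutoff $\zeta$. Dilating the cutoff shows that $h$ is constant.

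Put $\psi=(b-\Phi(t,\cdot))/(2C)$ and $\delta=\sigma\Lambda/C<1$, and define

$$Tu=-\mathcal Lu-\langle\nabla\psi,\nabla u\rangle.$$

For smooth $h$, integration by parts gives

$$\int he^\psi\,Tu\,d\mathbb S=\int e^\psi\langle\nabla h,\nabla u\rangle\,d\mathbb S. \tag{12}$$

Since $|\nabla\psi|\le\Lambda/C$, the map $\mathcal Lu\mapsto\langle\nabla\psi,\nabla u\rangle$ extends to an operator $B$ on $L^2(\mathbb S)$ that vanishes on constants and has norm at most $\delta$. Thus $Tu=-(\mathrm{Id}+B)\mathcal Lu$ and $\|Tu\|\ge(1-\delta)\|\mathcal Lu\|$. As $\mathrm{Id}+B$ is invertible, the closure of the range of $T$ is the closed hyperplane $(\mathrm{Id}+B)L^2_0(\mathbb S)$. By (12) with $h=1$, this hyperplane is the orthogonal complement of $e^\psi$.

Now let $h=\partial_t\Phi-c$, with $c$ chosen so that $\int he^{2\psi}d\mathbb S=0$. There are $u_j\in C_c^\infty$ with $Tu_j\to he^\psi$ in $L^2(\mathbb S)$. Joint convexity of $\Phi$ gives

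$$\langle\nabla h,\xi\rangle^2\le\partial_t^2\Phi\cdot\langle\nabla^2\Phi\,\xi,\xi\rangle\quad\text{for all }\xi\in\mathbb R^d.$$

Combining (12), the Cauchy–Schwarz inequality and (11),

$$\Big(\int he^\psi\,Tu_j\,d\mathbb S\Big)^2\le\frac{2\sigma\Lambda}{(1-\delta)^2}\|Tu_j\|^2\int\partial_t^2\Phi\,e^{2\psi}d\mathbb S.$$

Letting $j\to\infty$ yields

$$\int h^2e^{2\psi}d\mathbb S\le\frac{2\sigma\Lambda}{(1-\delta)^2}\int\partial_t^2\Phi\,e^{2\psi}d\mathbb S.$$

Both integrands are nonnegative, so inserting $m$ costs at most a factor $k$. Also $C(1-\delta)^2\ge C-2\sigma\Lambda\ge2k\sigma\Lambda$. For the probability distribution $\nu\propto me^{2\psi}\mathbb S$, we get $\mathrm{Var}_\nu(\partial_t\Phi)\le C\int\partial_t^2\Phi\,d\nu$. Hence

$$\Psi''(t)=C^{-2}\mathrm{Var}_\nu(\partial_t\Phi)-C^{-1}\int\partial_t^2\Phi\,d\nu\le0.\qquad\square$$

**Theorem 3.5.** (*Domination with the Poincaré constant*) *Let $\phi$ be a $\Lambda$-Lipschitz generator. Every log-concave $\mathbb Q\in\mathcal P(\mathcal X)$ satisfies*

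$$W_{D_\phi}(\mathbb P,\mathbb Q)\le4\sigma(\mathbb Q)\Lambda\,\mathrm{KL}(\mathbb P\|\mathbb Q)\quad\text{for all }\mathbb P\in\mathcal P(\mathcal X).$$

*More generally, if $\mathbb Q=m\mathbb S\in\mathcal P(\mathcal X)$ with $m,\mathbb S,k$ as in Lemma 3.4, then $\mathbb Q$ satisfies $\mathbf T_\phi(2(k+1)\sigma(\mathbb S)\Lambda)$.*

*Proof.* Let $(f,g)$ be admissible and let $C>2(k+1)\sigma(\mathbb S)\Lambda$. As in [13], we interpolate linearly on the conjugate side:

$$\Phi(t,x)=\sup_{y\in\mathcal X}\big[\phi(y)+\langle\nabla\phi(y),x-y\rangle-tg(y)\big],\qquad b=\Phi(0,\cdot).$$

Lemma 3.4 applies, and $\Psi(0)=0$. For $x\in\mathcal X$,

$$b(x)-\Phi(t,x)=\inf_y[D_\phi(x,y)+tg(y)].$$

This is at most $tg(x)$, and at $t=1$ it is at least $f(x)$. By concavity, for $0<t<1$,

$$\log\int e^{f/C}d\mathbb Q\le\Psi(1)\le\frac{\Psi(t)}t\le\frac1t\log\int e^{tg/C}d\mathbb Q.$$

Letting $t\downarrow0$ proves (6), and hence $\mathbf T_\phi(C)$. Finally let $C$ decrease to $2(k+1)\sigma(\mathbb S)\Lambda$. $\square$

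We turn to lower bounds. For log-concave $\mathbb Q$, let $C(\mathbb Q)$ be the least $C$ such that $\mathbf T_\phi(C)$ holds for every $1$-Lipschitz generator on $\mathbb R^d$.

**Theorem 3.6.** (*Optimality*) *Let $s\in[1,2]$.*

1. *Let $d>s$, $a\in(0,1/2]$ and $\tau\in(0,1]$. On the unit ball there are $\phi,\mathbb P,\mathbb Q$ satisfying the hypotheses of Theorem 3.3.1 with these parameters, such that*
$$W_{D_\phi}(\mathbb P,\mathbb Q)\ge\tfrac1{128}M\tau\min\{1,(\tau/a)^{s/d}\}.$$
2. *The exponent $4/(4-s)$ of $W_{L^2}$ in Theorem 3.3.3 cannot be increased, even when $\mathbb Q$ is uniform on a cube.*
3. *Both constants in Theorem 3.2 are optimal in every dimension. Moreover, every log-concave $\mathbb Q$ satisfies*
$$\tfrac12\|\mathrm{Cov}(\mathbb Q)\|_{op}^{1/2}\le C(\mathbb Q)\le4\sigma(\mathbb Q).$$

*Proof.* For 1., fix $z$ with $|z|=1$, and set

$$\mathbb Q=2a\,\mathbb U_{\mathcal X}+(1-2a)\delta_z,\qquad\mathbb P=(1-\tau)\mathbb Q+\tau\delta_0,\qquad\eta^d=\min\{1,\tau/(4a)\}.$$

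Take $\phi(x)=\eta^{s-2}\int_0^{|x|}\min\{t,\eta\}\,dt$. Its gradient is $\eta^{s-2}$-Lipschitz and bounded by $\eta^{s-1}$. Thus (5) holds with $H=2$, and $M\le8$.

We have $\mathbb Q(|y|<\eta)\le\tau/2$. Every coupling therefore matches mass at least $\tau/2$ at the origin with points $|y|\ge\eta$, where $D_\phi(0,y)=\eta^s/2$. It follows that

$$W_{D_\phi}(\mathbb P,\mathbb Q)\ge\frac{\tau\eta^s}4\ge\frac\tau{16}\min\{1,(\tau/a)^{s/d}\}.$$

For 2., let $\mathbb Q$ be uniform on $[0,1]^d$, let $0<\eta<1$, and put

$$N=\lfloor\eta^{1-s}\rfloor,\qquad E=\bigcup_{0\le i<N}[i/N,\ i/N+\eta).$$

Take $\phi(x)=\chi(x_1)$ with $\chi'(0)=0$ and $\chi''=\eta^{s-2}1_E$. Then $\Lambda\le1$. On an interval of length $l\le\eta$, the increment of $\chi'$ is at most $\eta^{s-2}l\le l^{s-1}$. For $\eta\le l\le1$ it is at most $\eta^{s-1}(Nl+1)\le2l^{s-1}$. So (5) holds with $H=2$.

Obtain $\mathbb P$ from $\mathbb Q$ by collapsing, in the first coordinate, each of the $N$ intervals to its left endpoint. This map is monotone in that coordinate, hence optimal for $D_\phi$. Therefore

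$$W_{D_\phi}(\mathbb P,\mathbb Q)=\frac{N\eta^{s+1}}6\ge\frac{\eta^2}{12},\qquad W_{L^2}(\mathbb P,\mathbb Q)^2\le\frac{N\eta^3}3\le\frac{\eta^{4-s}}3.$$

Letting $\eta\to0$ proves the claim.

For 3., let $e$ be a unit vector. Let $q_e$ be the density and $t_*$ the median of $\langle e,Y\rangle$, where $Y\sim\mathbb Q$. Put

$$d\mathbb P_\varepsilon=\big(1+\varepsilon\,\mathrm{sign}(\langle e,x\rangle-t_*)\big)d\mathbb Q,\qquad\phi_\eta(x)=\sqrt{\eta^2+(\langle e,x\rangle-t_*)^2}.$$

Then $\mathrm{KL}(\mathbb P_\varepsilon\|\mathbb Q)\sim\varepsilon^2/2$ as $\varepsilon\to0$. Apply (7) to the projections of $\mathbb P_\varepsilon$ and $\mathbb Q$ on $e$. The second derivative of the profile of $\phi_\eta$ converges weakly to $2\delta_{t_*}$, and $w$ is lower semicontinuous. Hence

$$\liminf_{\eta\to0}W_{D_{\phi_\eta}}(\mathbb P_\varepsilon,\mathbb Q)\ge2w(t_*)=2\int_{t_*}^\infty\Big(\frac\varepsilon2-(1+\varepsilon)\int_{t_*}^zq_e\Big)_+dz.$$

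The right side is asymptotic to $\varepsilon^2/(4q_e(t_*))$. So any constant valid for all $\phi_\eta$ is at least $1/(2q_e(t_*))$.

For the Gaussian with covariance $\kappa^{-1}\mathrm{Id}$, this number is $\sqrt{\pi/(2\kappa)}$. For the uniform distribution on $[-1,1]^d$ and a coordinate vector $e$, it equals $1$, while $K_{\phi_\eta}([-1,1]^d)\le1$ by (3). Thus neither constant in Theorem 3.2 can be lowered.

In general $q_e$ is log-concave, so $\sup q_e\le\mathrm{Var}(\langle e,Y\rangle)^{-1/2}$ [20, Lemma 5.5]. Maximizing over $e$ gives the lower bound on $C(\mathbb Q)$. The upper bound is Theorem 3.5. $\square$

**Remark 3.** The lower bounds persist among strictly convex generators, since adding a small strictly convex Lipschitz function only increases the cost.

**Remark 4.** A proof of the Kannan–Lovász–Simonovits conjecture is presented in the recent preprint [3, Theorem 1.1]. It states that $\sigma(\mathbb Q)^2\le c\,\|\mathrm{Cov}(\mathbb Q)\|_{op}$ for all log-concave $\mathbb Q$, with $c$ universal. Combined with Theorem 3.6.3, it identifies $C(\mathbb Q)$ with $\|\mathrm{Cov}(\mathbb Q)\|_{op}^{1/2}$ up to universal factors, for every log-concave distribution. None of our other statements uses [3].

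## 4 Applications

### 4.1 RW Divergence with KL

Let $\mathcal X=\{x:x_i>0,\ \sum_ix_i=1\}$, regarded as an open subset of its affine hull, and let $\phi(x)=\sum_ix_i\log x_i$. Write $W_{KL}$ for the RW divergence. Its ground cost is unbounded, so (1) gives no information.

**Corollary 4.1.** (*Domination for the KL generator*) *Let $\mathbb Q$ be log-concave on the simplex, in any dimension, and put $B=\max_i\int\log(1/y_i)\,d\mathbb Q(y)$. For every $\mathbb P$,*

$$W_{KL}(\mathbb P,\mathbb Q)\le\mathrm{KL}(\mathbb P\|\mathbb Q),\qquad W_{KL}(\mathbb P,\mathbb Q)\le(B+1)\|\mathbb P-\mathbb Q\|_{TV}.$$

*The constant $B+1$ cannot be replaced by a number smaller than $B$.*

*Proof.* For $z=tx+(1-t)y$ we have $x_i/z_i\le1/t$ and $y_i/z_i\le1/(1-t)$. Therefore

$$t\phi(x)+(1-t)\phi(y)-\phi(z)=tD_\phi(x,z)+(1-t)D_\phi(y,z)\le-t\log t-(1-t)\log(1-t).$$

Integrating in $t$ gives $K_\phi(\mathcal X)\le1$, and Theorem 3.2 gives the first inequality.

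By convexity in $x$, $B=\sup_x\int D_\phi(x,y)\,d\mathbb Q(y)$. The product coupling thus gives $W_{KL}(\cdot,\mathbb Q)\le B$. Let $\tau=\|\mathbb P-\mathbb Q\|_{TV}$, which we may assume lies in $(0,1)$. Write $\mathbb P=(1-\tau)\mathbb P_1+\tau\mathbb P_2$ with $(1-\tau)\mathbb P_1=\mathbb P\wedge\mathbb Q$. Mixing couplings and applying the first inequality to $\mathbb P_1$,

$$W_{KL}(\mathbb P,\mathbb Q)\le(1-\tau)\log\frac1{1-\tau}+\tau B\le(1+B)\tau.$$

The last assertion follows by taking $\mathbb P=\delta_x$. $\square$

### 4.2 Concentration

Let $\mathbb P_n$ be the empirical distribution of $n$ independent samples from $\mathbb P_r$. For small $\epsilon$, the exponent in [14, Theorem 3.3] is of order $n\epsilon^{\max\{2,d/2\}}$, up to a logarithmic factor when $d=4$. For the distributions in Theorems 3.2 and 3.5, we obtain the exponent $n\epsilon$ without a Lipschitz gradient. This includes all densities bounded above and below on a convex body.

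**Corollary 4.2.** (*Concentration of RW divergence*) *Let $\mathcal X$ be compact, let $\Lambda=\max_{\mathcal X}|\nabla\phi|$, and suppose that $\mathbb P_r$ satisfies $\mathbf T_\phi(C)$. For $n\ge1$ and $\epsilon>0$,*

$$\mathrm{Prob}\big(W_{D_\phi}(\mathbb P_n,\mathbb P_r)\ge r_n+\epsilon\big)\le e^{-n\epsilon/C},\qquad r_n=c_dD\Lambda\begin{cases}n^{-1/2},&d\le3,\\n^{-1/2}\log(1+n),&d=4,\\n^{-2/d},&d\ge5,\end{cases}$$

*where $c_d$ depends only on $d$.*

*Proof.* We first tensorize (6) in the usual way. For $G$ continuous on $\mathcal X^n$, let $I_i$ denote the operation $g\mapsto\inf_y[g(y)+D_\phi(\cdot,y)]$ in the $i$th variable. Let $\mathbb E_i$ denote integration of that variable against $\mathbb P_r$. By (6),

$$C\log\mathbb E_1e^{I_1\cdots I_nG/C}\le\mathbb E_1I_2\cdots I_nG\le I_2\cdots I_n\mathbb E_1G.$$

Induction gives $C\log\mathbb E\,e^{I_1\cdots I_nG/C}\le\mathbb EG$.

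Take $G(y)=\sup_g\sum_i\big(g(y_i)-\int g\,d\mathbb P_r\big)$, where $g$ ranges over the functions $\sup_x[f(x)-D_\phi(x,\cdot)]$ with $f$ continuous. This family is equicontinuous, so $G$ is continuous. By duality, $nW_{D_\phi}(\mathbb P_n,\mathbb P_r)$ is at most $I_1\cdots I_nG$ evaluated at the sample. By Markov's inequality, it remains to show $\mathbb EG\le nr_n$.

Translate so that $0\in\mathcal X$. Each $g$ has the form

$$g(y)=\psi(\nabla\phi(y))+\phi(y)-\langle\nabla\phi(y),y\rangle,$$

where $\psi(v)=\sup_x[\langle v,x\rangle+f(x)-\phi(x)]$ is convex and $D$-Lipschitz. The remaining terms do not depend on $g$ and contribute zero to $\mathbb EG$.

For any distribution $\nu$ on a ball of radius $\Lambda$, with empirical distribution $\nu_n$, the supremum of $\int\psi\,d(\nu_n-\nu)$ over convex $D$-Lipschitz $\psi$ has expectation at most $r_n$. This is the standard consequence of Bronshtein's entropy bound and chaining; see [10, proof of Theorem 2]. Apply it to the image of $\mathbb P_r$ under $\nabla\phi$. $\square$

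## 5 Conclusion

Domination of RW divergence does not require a Lipschitz gradient. Against a log-concave distribution, RW is bounded by relative entropy with an optimal, dimension-free constant that involves no derivative of the generator. For general distributions on a convex body, this gives the optimal TV exponent $1+s/d$ when $d>s$ and one density is bounded below. When one density is bounded above, the optimal Wasserstein exponent is $4/(4-s)$. These results contain the domination theorem of [14] and give domination inequalities for the KL generator, which that theorem excludes.
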